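# Attainable covariances of noisy multi-step momentum algorithms for strongly convex quadratic problems

Claude

*Autonomous unpublished manuscript*

**Abstract—** On a strongly convex quadratic with Hessian $Q$, a momentum algorithm with constant scalar parameters and white noise in its iterates has a steady-state covariance of the form $g(Q)$. We ask which functions $g$ can be produced to arbitrary accuracy at a given convergence rate, when the number of momentum terms and the noise magnitude are free. We parameterize these functions for every rate. A test on the Chebyshev coefficients of $g$ is exact at the heavy-ball rate and otherwise determines the best settling time within a factor of two. A function on $(0,\infty)$ is attainable at the heavy-ball rate on all spectral intervals if and only if $\lambda g(\lambda)$ is positive real. In particular, the covariance $Q^{-s}$ requires no loss of rate for $0\le s\le2$. As $s$ crosses $2$, the best rate jumps to the square root of the heavy-ball rate. For fixed $s>2$ and large condition number $\kappa$, the best settling time is asymptotic to an explicit constant times $\kappa^{s-3/2}$.

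**Index Terms—** Convex optimization, covariance assignment, heavy-ball method, noise amplification, positive-real functions, Gaussian sampling.

## I. Introduction

Momentum speeds up first-order algorithms [1] and changes their response to noise. For two-step methods on quadratics, the steady-state variance and its tradeoff with the convergence rate are understood in detail [2]–[5]. Samuelson, Mohammadi, and Jovanović [6] added a third step and found a one-parameter family of algorithms with the optimal rate. The new parameter raises the variance along some eigenvectors of the Hessian and lowers it along others, without improving the worst case.

Thus momentum can change the *shape* of the covariance while leaving the rate fixed. We ask which shapes can be obtained with any number of steps, and how fast an algorithm with a prescribed shape can converge. As in [6], the parameters may depend on the extreme curvatures $m$ and $L$ but not on the Hessian $Q$.

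The closest earlier results come from sampling. The Gibbs covariance $Q^{-1}$ is reproduced exactly by certain Langevin integrators [7], [8] and by Chebyshev-accelerated Gibbs samplers [9]. In continuous time, fractional noise gives power-law variances [10], and colored-noise thermostats have been fitted numerically to prescribed frequency-dependent variances [11]. To our knowledge, the covariances compatible with a given convergence rate have not been characterized.

We give such a characterization and deduce that the covariance laws available at the optimal rate on every interval $[m,L]$ correspond to positive-real functions. We also find a sharp transition for $Q^{-s}$ at $s=2$. Our description of the rate constraint uses Tannenbaum's conformal map for the gain margin problem [12], which was applied to noiseless optimization in [13], [14].

Section II formulates the problem, Section III states the results, and Section IV proves them.

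## II. Motivation and background

Let $\mathcal Q_m^L$ consist of the functions
$$f(x)=\tfrac12(x-x^\star)^TQ(x-x^\star),\qquad mI\preceq Q\preceq LI,$$
where $0<m<L$, and let $\kappa:=L/m$. The $k$-step version of the algorithm in [6] is
$$x^{t+k}=\sum_{\ell=0}^{k-1}\beta_\ell x^{t+\ell}-\alpha\nabla f\Big(\sum_{\ell=0}^{k-1}\gamma_\ell x^{t+\ell}\Big)+\sigma w^t. \tag{1}$$
The parameters are real scalars with $\sum\beta_\ell=\sum\gamma_\ell=1$ and $\sigma>0$. The noise $w^t$ is white, with zero mean and identity covariance.

### A. Modal decomposition

An eigenvalue $\lambda$ of $Q$ gives a scalar recursion with reversed characteristic polynomial
$$p_\lambda(\xi)=1+\sum_{\ell=0}^{k-1}(\alpha\gamma_\ell\lambda-\beta_\ell)\,\xi^{k-\ell},\qquad p_\lambda(1)=\alpha\lambda .$$
The convergence rate is the largest spectral radius over $\mathcal Q_m^L$. It is at most $\rho<1$ if and only if
$$p_\lambda(\xi)\ne0\quad\text{for all }|\xi|<1/\rho,\ \lambda\in[m,L]. \tag{2}$$
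Conversely, consider a real polynomial family that is affine in $\lambda$ and satisfies $p_\lambda(0)=1$, $p_0(1)=0$, and (2). It comes from an algorithm (1), with $\alpha=p_m(1)/m\neq0$.

We use the notation
$$c(\lambda):=\frac{L+m-2\lambda}{L-m},\qquad \zeta(u):=\frac{L+m}{2}-\frac{L-m}{4}\Big(u+\frac1u\Big),$$
$$h_\lambda(u):=1-2c(\lambda)u+u^2=\frac{4u\,(\lambda-\zeta(u))}{L-m}. \tag{3}$$
Let $\mathbb D$ be the open unit disk and $D_r:=\{|u|\le r\}$. The map $\zeta$ is a bijection from $\mathbb D\setminus\{0\}$ to $\mathbb C\setminus[m,L]$. It takes $\partial D_r$ to an ellipse with foci $m$ and $L$, whose open interior we call $E_r$, and it takes $D_r\setminus\{0\}$ to the complement of $E_r$.

The optimal rate $\rho_\star:=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ satisfies $\zeta(\rho_\star)=0$. The optimally tuned heavy-ball method has $p_\lambda(\xi)=h_\lambda(\rho_\star\xi)$. The family in [6, Theorem 2] multiplies this polynomial by $1+d_0\xi/\rho_\star^2$.

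### B. Convergence rate and covariance profile

The steady-state covariance of $x^t$ is $g(Q)$, where
$$g(\lambda)=\frac{\sigma^2}{2\pi}\int_{-\pi}^{\pi}\frac{d\omega}{|p_\lambda(e^{i\omega})|^2}. \tag{4}$$
We call $g$ the *profile* of the algorithm. In the notation of [6], $g=\sigma^2\hat J$. For stationary colored noise with a scalar spectral measure, that measure replaces $\sigma^2d\omega/2\pi$.

*Definition 1:* A continuous nonnegative function $g\not\equiv0$ on $[m,L]$ is *attainable at rate* $\rho<1$ if it is a uniform limit of profiles of algorithms (1) with rate at most $\rho$, where $k$ and $\sigma$ are unrestricted. The infimum of these rates is $\rho(g)$, with $\rho(g):=1$ if there are none. The best settling time is $T(g):=1/(1-\rho(g))$.

Limits are needed even for $g=1/\lambda$. Indeed, the right side of (4) is analytic on the maximal stability interval containing $[m,L]$, and by Fatou's lemma it diverges at the finite right endpoint of that interval. It is therefore never exactly a power law.

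## III. Main results

Put $K_u(\lambda):=|h_\lambda(u)|^{-2}$. By (3), $K_0=1$ and every other $K_u$ is a positive multiple of $|\lambda-\zeta(u)|^{-2}$. For a compact set $X\subset\mathbb D$, define a cone of functions on $[m,L]$ by
$$\mathcal C(X):=\Big\{\int_XK_u\,d\nu(u):\ \nu\text{ a finite positive measure}\Big\}.$$
Let $\mathcal S_\rho$ be the set of holomorphic maps $\varphi:\mathbb D\to\mathbb D$ with real Taylor coefficients such that $\varphi(0)=0$ and $\varphi(\rho)=\rho_\star$.

**Theorem 1:** *Let $0<\rho<1$. A function $g\not\equiv 0$ is attainable at rate $\rho$ if and only if $g\in\mathcal C(\varphi(D_\rho))$ for some $\varphi\in\mathcal S_\rho$.*

The necessity proof also applies to scalar colored noise, so allowing such noise in Definition 1 changes none of our results.

We next give a test that involves only $g$. Let $U_j$ be the Chebyshev polynomials of the second kind, put $\lambda_\theta:=\zeta(e^{i\theta})$, and define
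$$g_j:=\frac2\pi\int_0^\pi g(\lambda_\theta)\,U_j(\cos\theta)\sin^2\theta\,d\theta,\qquad H_g(z):=\sum_{j\ge0}g_jz^{j+1}.$$
A holomorphic function $H$ with real coefficients is *typically real* if $\operatorname{Im}H(z)\operatorname{Im}z\ge0$. Let $r(g)$ be the infimum of the $r\in(0,1)$ for which $H_g$ converges and is typically real in $|z|<1/r$. Set $r(g):=1$ if there is no such $r$.

**Theorem 2:** *Let $g\not\equiv0$ be continuous and nonnegative on $[m,L]$, and let $\bar r:=\max\{r(g),\rho_\star\}$.*

*(a) The best rate satisfies $\bar r\le\rho(g)\le\sqrt{\bar r}$.*

*(b) The function $g$ is attainable at rate $\rho_\star$ if and only if $r(g)\le\rho_\star$. In that case, a unique positive measure $\nu$ on $[0,\pi]$ satisfies $g_j=\rho_\star^j\int U_j(\cos\omega)\,d\nu$ for all $j$. The heavy-ball method has profile exactly $g$ when driven by stationary noise whose autocovariance at lag $t$ is*
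$$(1-\rho_\star^2)\Big(\int_0^\pi\cos(t\omega)\,d\nu(\omega)\Big)I .$$

*(c) We have $\rho(g)<1$ if and only if $g$ is positive and real analytic on $[m,L]$.*

Part (a) determines $T(g)$ within a factor of two. For example, $g(\lambda)=\lambda$ has $H_g(z)=\frac{L+m}2z-\frac{L-m}4z^2$ and $r(g)=(\kappa-1)/(\kappa+1)$. The covariance $Q$ is therefore not attainable at any rate faster than that of optimally tuned gradient descent.

For a covariance law that does not depend on $m$ and $L$, the test reduces to a familiar condition. Recall that a function is *positive real* if it is real on $(0,\infty)$ and holomorphic with nonnegative real part in the open right half-plane.

**Theorem 3:** *For a continuous function $g:(0,\infty)\to(0,\infty)$, the following are equivalent.*

*(i) On every interval $[m,L]$, $g$ is attainable at the optimal rate $\rho_\star$.*

*(ii) For some $\kappa>1$, this holds on every interval $[m,\kappa m]$.*

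*(iii) The function $\lambda g(\lambda)$ extends to a positive-real function.*

The quantity $\lambda g(\lambda)/2$ is the contribution of a mode to the expected objective error. Condition (iii) asks that it be a passive impedance as a function of the curvature. This holds for $\lambda^{-s}$ precisely when $0\le s\le2$. It also holds for the thermal variance of a quantum harmonic oscillator, which is the target in [11] and, after rescaling, equals
$$\frac{\coth\sqrt\lambda}{\sqrt\lambda}=\sum_{j\in\mathbb Z}\frac{1}{\lambda+j^2\pi^2}.$$

For power laws, the noise in Theorem 2(b) has a low-order substitute.

**Corollary 1:** *Let $0<s<2$ and $0<\varepsilon<1$. There is a stationary noise for which the steady-state covariance $P$ of the heavy-ball method satisfies*
$$(1-\varepsilon)Q^{-s}\preceq P\preceq(1+\varepsilon)Q^{-s}\quad\text{for all }f\in\mathcal Q_m^L .$$
*This noise is a sum of $O_s\big(\log(2/\varepsilon)\log(2\kappa/\varepsilon)\big)$ independent white noises, each passed through a scalar second-order filter.*

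The filters may have slow poles, but they do not involve $Q$ and can be initialized in steady state. The iterates then approach their own steady state at rate $\rho_\star$.

Beyond $s=2$, the behavior changes abruptly.

**Theorem 4:** *The power laws satisfy the following.*

*(a) If $0\le s\le2$, then $\rho(\lambda^{-s})=\rho_\star$ for every $\kappa>1$.*

*(b) If $s>2$, then $\rho(\lambda^{-s})\ge\sqrt{\rho_\star}$ for every $\kappa>1$. For fixed $\kappa$, $\rho(\lambda^{-s})\to\sqrt{\rho_\star}$ as $s\downarrow2$.*

*(c) For fixed $s>2$ and $\kappa\to\infty$,*
$$T(\lambda^{-s})\sim\frac1{1-r(\lambda^{-s})}\sim\frac{\Gamma(s-3/2)}{2\sqrt\pi\,\Gamma(s)}\;\kappa^{s-3/2}. \tag{5}$$

Thus both bounds in Theorem 2(a) are sharp. Among $s\ge0$, the covariance $Q^{-s}$ is attainable with settling time $o(\kappa)$ exactly when $s<5/2$.

The growth in (5) is not caused by demanding arbitrary accuracy. Inequality (11) below shows that allowing any profile between $\lambda^{-s}$ and $A\lambda^{-s}$ reduces the settling time, asymptotically, by a factor of at most $A$.

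## IV. Proofs

### A. Properties of the cones

Since $K_u\ge1/16$, bounded subsets of $\mathcal C(X)$ have representing measures of bounded mass. Weak-$*$ compactness shows that $\mathcal C(X)$ is closed in $C[m,L]$. We also have $K_{\bar u}=K_u$ and, by direct calculation,
$$\operatorname{Im}\frac{u}{h_\lambda(u)}=(1-|u|^2)\,(\operatorname{Im}u)\,K_u(\lambda). \tag{6}$$
The first lemma is a form of the classical sweeping of a measure to a boundary.

**Lemma 1:** *If $X\subset\mathbb D$ is compact and invariant under conjugation, then $\mathcal C(X)=\mathcal C(\partial X)$.*

*Proof:* Let $\mu$ be a signed measure on $[m,L]$ such that $W(u):=\int K_u\,d\mu\ge0$ on $\partial X$. By (6), the function $(1-|u|^2)(\operatorname{Im}u)W(u)$ is harmonic in $\mathbb D$. It is nonnegative on the boundary of $X\cap\{\operatorname{Im}u\ge0\}$, and hence on that entire set. Symmetry and continuity give $W\ge0$ on $X$. Thus no continuous linear functional separates an element of $\mathcal C(X)$ from the closed convex cone $\mathcal C(\partial X)$. ∎

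The second lemma shows that additional momentum terms can imitate any noise spectrum without introducing slow modes.

**Lemma 2:** *Fix $\rho\in(0,1)$. Every even finite positive measure on the unit circle is a weak-$*$ limit of measures $\sigma^2|q(e^{i\omega})|^{-2}d\omega/2\pi$, where $q$ is a real polynomial with $q(0)=1$ and no zeros in $|\xi|\le1/\rho$.*

*Proof:* Positive continuous even densities are weak-$*$ dense. Approximating their logarithms by cosine polynomials reduces the claim to densities proportional to $|e^{R(e^{i\omega})}|^{-2}$, where $R$ is a real polynomial with $R(0)=0$. The Taylor polynomials of $e^R$ converge uniformly on $|\xi|\le1/\rho$ and eventually have no zeros there. ∎

Taking imaginary parts in $u/h_\lambda(u)=\sum_jU_j(c(\lambda))u^{j+1}$ gives the classical Poisson kernel of the polynomials $U_j$,
$$(1-r^2)K_{re^{i\omega}}(\lambda)=\sum_{j\ge0}r^j\,U_j(\cos\omega)\,U_j(c(\lambda)). \tag{7}$$

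**Lemma 3:** *For $0<r<1$ and continuous $g$, the following are equivalent: (i) $g\in\mathcal C(D_r)$; (ii) $g_j=r^j\int U_j(\cos\omega)\,d\nu$ for all $j$ and some finite positive measure $\nu$ on $[0,\pi]$; (iii) $r\ge r(g)$. When they hold,*
$$g=(1-r^2)\int_0^\pi K_{re^{i\omega}}\,d\nu(\omega). \tag{8}$$

*Proof:* By Lemma 1, (i) is equivalent to a representation (8). The functions $U_j(\cos\theta)$ form an orthonormal basis for the weight $(2/\pi)\sin^2\theta$, so (7) makes (8) equivalent to (ii).

Robertson's theorem [15] states that the typically real functions in $\mathbb D$ vanishing at $0$ are exactly
$$\int_0^\pi\frac{z\,d\nu(\omega)}{1-2z\cos\omega+z^2},$$
with $\nu$ finite and positive. Applied to $rH_g(z/r)$, it gives the equivalence of (ii) and (iii). ∎

Suppose $g$ is holomorphic near the closure of $E_{r_0}$. Cauchy's estimate for the Fourier coefficients of $g(\lambda_\theta)\sin\theta$ gives $|g_j|\le C(r_0)\,r_0^j\sup_{E_{r_0}}|g|$. For $r>r_0$, the series
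$$S_r(\omega):=\sum_{j\ge0}g_jr^{-j}U_j(\cos\omega)$$
therefore converges uniformly. The signed measure $d\nu=(2/\pi)S_r\sin^2\omega\,d\omega$ has the moments in Lemma 3(ii), so
$$S_r\ge0\quad\Longrightarrow\quad r(g)\le r. \tag{9}$$
For $g=K_u$ with $0<u<r$, two applications of (7) give
$$S_r(\omega)=\frac{1-u^2/r^2}{(1-u^2)\,|1-(u/r)e^{i\omega}|^4}>0. \tag{10}$$

### B. Proof of Theorem 1

*Necessity.* Consider an algorithm satisfying (2), and let $R(v):=p_L(v/\rho)/p_m(v/\rho)$. Every convex combination of $p_m$ and $p_L$ is some $p_\lambda$, so $R$ is holomorphic in $\mathbb D$ and omits $(-\infty,0]$. Since $R(0)=1$ and $R(\rho)=\kappa$,
$$\varphi:=\frac{\sqrt R-1}{\sqrt R+1}\in\mathcal S_\rho .$$
We have $h_m(u)=(1-u)^2$ and $h_L(u)=(1+u)^2$. The identity
$$p_\lambda(v/\rho)=\frac{p_m(v/\rho)}{(1-\varphi(v))^2}\,h_\lambda(\varphi(v))$$
thus holds at $\lambda=m$ and $\lambda=L$. Both sides are affine in $\lambda$, so it holds for all $\lambda$. By (4), the profile equals $\int K_{\varphi(\rho e^{i\omega})}\,d\nu(\omega)$ for a finite positive measure $\nu$.

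Along a convergent sequence of profiles, these measures have bounded mass. Pass to a subsequence on which they converge weak-$*$ and, by Montel's theorem, the maps $\varphi$ converge locally uniformly. The limiting map belongs to $\mathcal S_\rho$, and the representation persists.

*Sufficiency.* By the open mapping theorem, the boundary of $\varphi(D_\rho)$ lies in $\varphi(\partial D_\rho)$. Attainability is preserved by nonzero uniform limits. By Lemma 1, it therefore suffices to treat $g=\int K_{\varphi(\rho e^{i\omega})}\,d\nu(\omega)$ with $\nu$ even.

We may also assume that $\varphi$ is rational. If $\rho=\rho_\star$, the Schwarz lemma gives $\varphi(v)=v$. Otherwise $b:=\rho_\star/\rho<1$, and two applications of that lemma give
$$\varphi(v)=v\,\frac{b+B(v)\chi(v)}{1+bB(v)\chi(v)},\qquad B(v):=\frac{v-\rho}{1-\rho v},$$
where $\chi$ is holomorphic, has real coefficients, and satisfies $|\chi|\le1$. Replacing $\chi$ by its Fejér means produces rational members of $\mathcal S_\rho$ that converge locally uniformly to $\varphi$.

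Write $\varphi=N/D$ in lowest terms with $D(0)=1$. For $q$ as in Lemma 2, set
$$p_\lambda(\xi):=q(\xi)\,D(\rho\xi)^2\,h_\lambda(\varphi(\rho\xi)).$$
This is a real polynomial, affine in $\lambda$, with $p_\lambda(0)=1$. It has $p_0(1)=0$ because $h_0(\rho_\star)=0$. It satisfies (2) because the zeros of $h_\lambda$ lie on the unit circle for $\lambda\in[m,L]$. Hence it defines an algorithm (1) with rate at most $\rho$.

Use Lemma 2 to approximate the measure $|D(\rho e^{i\omega})|^4d\nu$. The resulting profiles converge to $g$, and the convergence is uniform by equicontinuity. ∎

### C. Proof of Theorem 2

If $\varphi\in\mathcal S_\rho$, the Schwarz lemma gives $\rho\ge\rho_\star$ and $\varphi(D_\rho)\subset D_\rho$. Theorem 1 and Lemma 3 yield $\rho(g)\ge\bar r$.

For $\rho_\star\le\rho^2<1$, the Blaschke product
$$\varphi_a(v):=\frac{v(v-a)}{1-av},\qquad a:=\frac{\rho^2-\rho_\star}{\rho(1-\rho_\star)}\in[0,1),$$
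belongs to $\mathcal S_\rho$. The two preimages of $u\in\mathbb D$ solve
$$v^2-a(1-u)v-u=0,$$
so their product has modulus $|u|$. Consequently $\varphi_a(D_\rho)\supset D_{\rho^2}$. If $\bar r<1$, taking $\rho=\sqrt{\bar r}$ proves the upper bound in (a). If $\bar r=1$, that bound is trivial.

The set $\mathcal S_{\rho_\star}$ contains only the identity, so the criterion in (b) follows from Theorem 1 and Lemma 3. The measure $\nu$ is determined by its moments. Formula (8) with $r=\rho_\star$ is the heavy-ball profile under the stated noise.

For (c), every nonzero member of $\mathcal C(D_r)$ is positive and real analytic. Conversely, if $g$ has these properties, then $S_r(\omega)\to g(\lambda_\omega)$ uniformly as $r\uparrow1$. Hence $r(g)<1$ by (9), and (a) applies. ∎

### D. Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3:* By Cauer's representation of positive-real functions [16], (iii) is equivalent to
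$$g(\lambda)=g_\infty+\int_{[0,\infty)}\frac{d\mu(y)}{\lambda^2+y^2},$$
where $g_\infty\ge0$ and $\mu$ is a positive measure with $\int(1+y^2)^{-1}d\mu<\infty$.

The ellipse $E_{\rho_\star}$ lies in the right half-plane and is tangent to the imaginary axis at $0$. Thus the constant $1$ and all functions $|\lambda-iy|^{-2}$ belong to the closed cone $\mathcal C(D_{\rho_\star})$. This proves (iii) $\Rightarrow$ (i), and (i) $\Rightarrow$ (ii) is immediate.

Assume (ii), and let $E$ be the ellipse $E_{\rho_\star}$ for the interval $[1,\kappa]$. By (8), for each $m>0$ there is a positive measure $\mu_m$ on $\partial(mE)$ such that
$$g(\lambda)=\int\frac{d\mu_m(z)}{|\lambda-z|^2},\qquad\lambda\in[m,\kappa m].$$
In particular, $g$ is real analytic on $(0,\infty)$. The identity therefore extends to $mE\cap\mathbb R=(0,(\kappa+1)m)$.

For large $m$, the measure $|1-z|^{-2}d\mu_m$ has mass $g(1)$. The sets $mE$ exhaust the open right half-plane as $m\to\infty$. A subsequence of these measures thus converges weak-$*$ on the Riemann sphere to a measure supported on $i\mathbb R\cup\{\infty\}$. For fixed $\lambda>0$, the function $|1-z|^2/|\lambda-z|^2$ is continuous on the sphere away from $z=\lambda$, and the supports eventually stay away from that point. Passing to the limit gives Cauer's representation. ∎

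*Proof of Corollary 1:* Let $\Phi(y):=e^{(2-s)y}/(1+e^y)^2$. In the strip $|\operatorname{Im}y|\le\pi/2$, this function is holomorphic and bounded by $e^{-\min\{s,2-s\}|\operatorname{Re}y|}$. For $0<\Delta\le1$, Poisson summation gives
$$\lambda^s\Delta\sum_{j\in\mathbb Z}\frac{e^{(2-s)j\Delta}}{(\lambda+e^{j\Delta})^2}=\Delta\sum_{j\in\mathbb Z}\Phi(j\Delta-\log\lambda)=\int_{\mathbb R}\Phi+O_s(e^{-\pi^2/\Delta}),$$
uniformly in $\lambda>0$. Take $1/\Delta$ to be a large multiple of $\log(2/\varepsilon)$, and retain the nodes $j\Delta$ within $O_s(\log(2/\varepsilon))$ of $[\log m,\log L]$. This approximates $\lambda^{-s}$, with relative error at most $\varepsilon$, by a positive combination of the stated number of functions $(\lambda+e^{j\Delta})^{-2}$.

Each of these is a multiple of $K_u$ for some $u\in(0,\rho_\star)$. By (10) and Theorem 2(b), it is the heavy-ball profile for white noise passed through a multiple of the filter
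$$\frac{1-z^{-2}}{(1-(u/\rho_\star)z^{-1})^2}.$$
Profiles of independent noises add, which completes the proof. ∎

### E. Proof of Theorem 4

Part (a) follows from Theorem 3.

*Proof of (b).* Suppose $\lambda^{-s}$ is attainable at a rate with $\rho^2<\rho_\star$. Then $\lambda^{-s}\in\mathcal C(\varphi(\partial D_\rho))$ for some $\varphi\in\mathcal S_\rho$.

If $\varphi$ takes a value $u$ at two points $v_1,v_2\in D_\rho$, counted with multiplicity, then $(\varphi-u)/(1-\bar u\varphi)$ is dominated in modulus by the Blaschke product with these zeros. Evaluating at $0$ gives $|u|\le|v_1v_2|\le\rho^2$. Hence $\varphi$ takes the value $\rho_\star$ in $D_\rho$ only at $v=\rho$, and $\varphi'(\rho)\ne0$.

Moreover, $\varphi$ takes no value in $(\rho_\star,1)$ on $D_\rho$. A nonreal preimage would be accompanied by its conjugate. A real preimage would, by the intermediate value theorem, produce a preimage of $\rho_\star$ in $(-\rho,\rho)$.

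The curve $\zeta(\varphi(\rho e^{i\omega}))$ therefore meets $[0,m]$ only at $\omega=0$, where it passes through $0$ with nonzero, purely imaginary velocity. For small $|\omega|$, its distance to any $\lambda>0$ is at least $\lambda/\sqrt2$. Using (3) for these $\omega$ and compactness for the others, we obtain
$$K_u(\lambda)\le C\lambda^{-2},\qquad u\in\varphi(\partial D_\rho),\quad 0<\lambda\le m .$$
The integral representing $\lambda^{-s}$ on $[m,L]$ is thus real analytic on $(0,L]$ and is $O(\lambda^{-2})$ as $\lambda\downarrow0$. By the identity theorem it equals $\lambda^{-s}$ throughout $(0,L]$, which forces $s\le2$.

For the limit, fix $r\in(\rho_\star,1)$. Since $\lambda^{-2}$ is a multiple of $K_{\rho_\star}$, its function $S_r$ is strictly positive by (10). The coefficient estimate preceding (9), with $\rho_\star<r_0<r$, shows that $S_r$ depends continuously on $s$ in the uniform norm. Thus $r(\lambda^{-s})\le r$ for $s$ near $2$, and Theorem 2(a) gives $\rho(\lambda^{-s})\le\sqrt r$. Let $r\downarrow\rho_\star$.

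*Proof of (c).* Rescale so that $L-m=4$. Then $m=4/(\kappa-1)$ and $\lambda_\theta=m+2-2\cos\theta$. Let $g(\lambda)=\lambda^{-s}$ and $\tau:=g_0/(8g(L))$. The substitution $\theta=\sqrt m\,x$ and dominated convergence give
$$g_0\sim\frac2\pi\,m^{3/2-s}\int_0^\infty\frac{x^2\,dx}{(1+x^2)^s}.$$
Evaluating this beta integral shows that $\tau$ is asymptotic to the right side of (5).

*Step 1: The lower bound.* In (8), the measure $\nu$ has mass $g_0$, and $K_{re^{i\omega}}\ge(1+r)^{-4}$. Every member of $\mathcal C(D_r)$, and in particular every profile with rate at most $r$, therefore satisfies
$$g(\lambda)\ge\frac{1-r}{(1+r)^3}\,g_0\ge\frac{1-r}{8}\,g_0,\qquad\lambda\in[m,L]. \tag{11}$$
Hence $T(g)\ge1/(1-r(g))\ge\tau$.

*Step 2: The asymptotics of $r(g)$.* Fix $\delta\in(0,1)$, and put $\eta:=(1-\delta)/\tau$ and $r:=e^{-\eta}$. Since $s>2$, we have $\eta=o(\sqrt m)$, so $r>\rho_\star$ for large $\kappa$. We show that $S_r\ge0$.

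Let $G(\theta):=g(\lambda_\theta)\sin\theta=\sum_jg_j\sin((j+1)\theta)$. Comparing Fourier coefficients and using (7) gives, for $0<\omega<\pi$,
$$\frac{S_r(\omega)}r=\frac{2\operatorname{Re}G(\omega+i\eta)}{\sin\omega}-r\int_0^\pi g(\lambda_\theta)M(\omega,\theta)\,d\theta, \tag{12}$$
where
$$M(\omega,\theta):=\frac2\pi(1-r^2)K_{re^{i\omega}}(\lambda_\theta)\sin^2\theta$$
is a probability density in $\theta$. The estimates below are uniform in $\omega$.

We have $\lambda_{\omega+i\eta}=\lambda_\omega+O(\eta^2)+2i\sin\omega\sinh\eta$, where the $O(\eta^2)$ term is real. Also, $\lambda_\omega\ge m+\sin^2\omega$. The ratio $g(\lambda_{\omega+i\eta})/g(\lambda_\omega)$ is therefore $1+o(1)$, with imaginary part $O(\eta\sin\omega/m)$. Since $\eta^2/m\to0$, the first term in (12) equals $(2+o(1))g(\lambda_\omega)$.

For the second term, the inequality $|1-re^{ix}|\ge2\sqrt r\,|\sin(x/2)|$ gives
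$$|h_{\lambda_\theta}(re^{i\omega})|=|1-re^{i(\omega+\theta)}|\,|1-re^{i(\omega-\theta)}|\ge r\,|\lambda_\omega-\lambda_\theta|.$$
Consequently,
$$M(\omega,\theta)\le\frac2\pi\,\frac{(r^{-2}-1)\sin^2\theta}{(\lambda_\omega-\lambda_\theta)^2}.$$
Fix $\epsilon\in(0,1/2)$, divide the integral in (12) by $g(\lambda_\omega)$, and split it into three parts.

- Where $\lambda_\theta\ge(1-\epsilon)\lambda_\omega$, the contribution is at most $(1-\epsilon)^{-s}$, because $M$ is a probability density.
- Where $\lambda_\theta\le\epsilon\lambda_\omega$, it is at most $(1-\epsilon)^{-2}(r^{-2}-1)g_0L^{s-2}$, which tends to $(1-\epsilon)^{-2}(1-\delta)$.
- On the remaining set, $\theta\le(\pi/2)\sqrt{\lambda_\omega}$. The contribution is $O(\epsilon^{-s-2}\eta/\sqrt{\lambda_\omega})=o(1)$.

For small $\epsilon$, we have $(1-\epsilon)^{-s}+(1-\epsilon)^{-2}(1-\delta)<2$. Thus $S_r\ge0$ for large $\kappa$. Since $\delta$ is arbitrary, (9) and Step 1 give $1/(1-r(g))\sim\tau$.

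*Step 3: Removing the factor of two.* Fix $\delta\in(0,1)$. Now let $r=e^{-\eta}$ be the value of $r(\lambda^{-s})$ for the longer interval $[m,m+4(1+\delta)]$. By Step 2,
$$\frac1{1-r}\sim(1+\delta)^{s-3/2}\,\tau .$$
By (8), $\lambda^{-s}$ is a positive mixture of the functions $|\lambda-z|^{-2}$ with $z\in\partial E'$. Here $E'\supset E_r$ is the dilation of $E_r$ about $m$ by the factor $1+\delta$. It has center $m+2(1+\delta)$ and semi-axes $2(1+\delta)\cosh\eta$ and $2(1+\delta)\sinh\eta$.

Define $\rho>r$ by $1-\rho^2=(1-r^2)/(1+\delta)$, and take $\varphi_a\in\mathcal S_\rho$ from Section IV-C. Since $1-\rho=o(1-\rho_\star)$, this map is defined for large $\kappa$, and $a\to1$. We claim that, for large $\kappa$,
$$u\in\mathbb D\setminus\varphi_a(D_\rho)\quad\Longrightarrow\quad\zeta(u)\in E'. \tag{13}$$
Both preimages $v_1,v_2$ of such a point have modulus greater than $\rho$, so $|u|>\rho^2>r^2$. Let $\epsilon>0$ be small in terms of $\delta$.

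If $|1+u|<\epsilon$, then
$$\operatorname{Re}\zeta(u)=m+4+O(\epsilon^2)+o(1),\qquad|\operatorname{Im}\zeta(u)|\le2\epsilon\sinh2\eta .$$
In coordinates that turn $E'$ into the unit disk, this point is
$$\Big(\frac{1-\delta}{1+\delta}+O(\epsilon^2)+o(1),\ O(\epsilon)\Big).$$
It therefore lies in $E'$.

If $|1+u|\ge\epsilon$, use the identity $(1-av_1)+(1-av_2)=2-a^2(1-u)$. For large $\kappa$, it shows that one preimage $v$ satisfies $|1-av|\ge\epsilon/4$. Then
$$1-|u|^2\le(1-|v|^2)\Big(1+\frac{1-a^2}{|1-av|^2}\Big)<(1-\rho^2)(1+\delta)=1-r^2,$$
so $\zeta(u)\in E_r\subset E'$. This proves (13).

By (13), every point of $\partial E'$ equals $\zeta(u)$ for some $u\in\varphi_a(D_\rho)$. Hence $\lambda^{-s}\in\mathcal C(\varphi_a(D_\rho))$, and Theorem 1 gives
$$T(\lambda^{-s})\le\frac1{1-\rho}\sim(1+\delta)^{s-1/2}\,\tau .$$
Letting $\delta\downarrow0$ completes the proof. ∎

## V. Concluding remarks

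With unrestricted memory, momentum can approximate any covariance law for which $\lambda g(\lambda)$ is positive real while retaining the heavy-ball rate. For power laws outside this class with $s>2$, the rate deteriorates discontinuously, and the best settling time grows as $\kappa^{s-3/2}$.

The lower bounds concern the iterates of time-invariant algorithms of the form (1). They do not restrict procedures that generate each sample by a separate polynomial or Krylov approximation [17]. We have not estimated how many steps $k$ the white-noise algorithm needs for a prescribed accuracy. Finding that number, and a closed form for $\rho(g)$ between the bounds of Theorem 2(a), remain open.
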